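# A Dominating Law for Studentized Gaussian Norms

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Batch means, Brownian bridge, Burn-in, Least favourable distribution, Regeneration, S-inequality, Student's t, Wasserstein distance

**Abstract**

Hobert and Robert (2000) control the error of their regenerative approximation to a stationary distribution through the variable $L_G=\sum_t|B(G(t))|$, where $B$ is a Brownian bridge and $G$ is the unknown law of the regeneration time. They ask whether some $G^*$ makes this variable stochastically largest. There is no such $G^*$, even under a bound on the second moment. We show that there is one after studentization, and that the reason has nothing to do with the particular norm. Divide the norm of a centred Gaussian vector in a separable Banach space by the root mean square of the norms of $k$ independent copies. For every $k$ and every level $\alpha\le0.01$, the two-sided Student critical value is conservative for this ratio, and it is exact in rank one. An example shows that the statement fails for large $k$ at each level above $0.211$. For a clipped form of the ratio, rank one is stochastically largest, so all levels are covered. We obtain a rule for the number of regenerations that uses only distribution-free critical values. It is asymptotically valid when the regeneration time is nonconstant and has a finite $2+\varepsilon$ moment, and two-point laws show that its critical value cannot be lowered.

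## 1 Introduction

Let $\tau$ be the time between regenerations of a positive Harris recurrent Markov chain with invariant distribution $\pi$. Write $F$ for its distribution function and $\mu$ for its mean. Hobert and Robert (2000) express $\pi$ as a mixture with weights $p_t=\Pr(\tau\ge t)/\mu$ and components that can be simulated. They estimate the weights from $m$ iid copies of $\tau$ by

$$\hat p_t=\{1-F_m(t-1)\}/\bar\tau , \tag{1}$$

where $F_m$ is the empirical distribution function and $\bar\tau$ is the sample mean. The estimated mixture is within $\sum_t|\hat p_t-p_t|$ of $\pi$ in total variation, so it can replace burn-in if $m$ is large enough. Exact sampling from the weights is now known to be possible, but the algorithm of Flegal and Herbei (2012) needs an explicit bound on the tail of $\tau$, which (1) does not.

To choose $m$, Hobert and Robert need a quantile of $L_F$, where

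$$L_G=\sum_{t\ge1}|B(G(t))|$$

and $B$ is a Brownian bridge. They substitute a pilot estimate for $F$ and simulate the quantile. In their Subsection 3.2 they point out that both steps could be dropped if one law $G^*$ made $L_G$ stochastically largest among laws on $\mathbb N$ with a finite $2+\varepsilon$ moment, and they leave its existence open.

We show how far this proposal can be taken. As stated it fails (Theorem 1). Suppose, however, that $L_G$ is divided by a scale computed from $k$ independent copies, which a pilot sample in $k+1$ batches supplies asymptotically. With a clipped scale, every two-point law is a dominating $G^*$ (Theorem 2). With the ordinary root mean square, domination at all levels is false (Theorem 3). Our main result, Theorem 4, is that it holds at all levels up to one percent, for every $k$. The critical values are then Student's. Theorems 2 and 4 apply to any norm of any centred Gaussian vector.

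Several earlier results are close to these. Cohen, Tegnér and Wiesel (2019) study the worst-case asymptotic quantiles of the Wasserstein error for laws on a known bounded interval. Székely and Bakirov (2003) show that $\chi^2_1$ has the largest tail beyond $1.54$ among nonnegative Gaussian quadratic forms of mean one. This is the Euclidean case of our problem with known scale. With estimated scale, the conservative test of Geisser and Greenhouse (1958) rests on the same idea through a moment approximation. For scalar observations with unequal variances, Bakirov and Székely (2006) prove that Student's test is conservative at small levels, and Ibragimov and Müller (2010) apply this to batches. For a general norm, exchangeability gives a rank test, but only when $k\ge1/\alpha-1$. We know of no earlier result giving Student's bound for a general norm.

Our starting point is the S-inequality of Latała and Oleszkiewicz (1999), of which Theorem 2 is a short consequence. Theorem 4 needs two further ingredients. One is a volume inequality that removes the dependence on $k$. The other is a stability estimate for the S-inequality that is linear in the distance from equality.

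Section 2 contains Theorems 1 to 3, and Section 3 is devoted to Theorem 4. We return to burn-in in Section 4 and list what is left open in Section 5.

## 2 Looking for a Dominating Law

### 2.1 The question as posed

Put $J(G)=\sum_t[G(t)\{1-G(t)\}]^{1/2}$. This sum is finite when $G$ has a finite $2+\varepsilon$ moment. In that case $L_G$ is the norm of a centred Gaussian vector in $\ell^1$.

**Theorem 1.** *No finite random variable is stochastically larger than every $L_G$, even if $G$ is restricted to finitely supported laws on $\mathbb N$ with second moment at most $2$.*

*Proof.* Let $1-G_n(t)=a/\{t\log(t+1)\}^2$ for $1\le t\le n$, and let $G_n(t)=1$ for $t>n$. The second moment is $1+\sum_t(2t+1)\{1-G_n(t)\}$, which is at most $2$ for all $n$ if $a>0$ is small. On the other hand, $J(G_n)\to\infty$.

We have $\mathrm E L_G=\sqrt{2/\pi}\,J(G)$, and $\mathrm EL_G^2\le J(G)^2$ by Minkowski's inequality. The Paley–Zygmund inequality gives $\Pr(L_{G_n}>\mathrm EL_{G_n}/2)\ge1/(2\pi)$. Hence the variables $L_{G_n}$ are not tight. □

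### 2.2 Studentized norms

Let $W$ be a centred Gaussian vector in a separable Banach space, not almost surely zero. Let $X_0,\dots,X_k$ be iid copies of $\|W\|$, with $k\ge1$, and define

$$V=\frac{X_0}{\{k^{-1}\sum_{i=1}^kX_i^2\}^{1/2}},\qquad \tilde V=\frac{X_0}{\{k^{-1}\sum_{i=1}^k\min(X_i,X_0)^2\}^{1/2}}. \tag{2}$$

The clipping in $\tilde V$ resembles that in Huber's (1964) scale estimate. We say that $W$ has *rank one* if it is a fixed vector times a standard normal variable $Z$. Then $V$ is distributed as $|t_k|$, where $t_k$ is Student's variable with $k$ degrees of freedom. The vector $(B(G(t)))_t$ has rank one when $G$ is a two-point law.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $\bar\Phi=1-\Phi$ and $H=2\Phi-1$. Let $\gamma$ be standard Gaussian measure on $\mathbb R^d$. We use three published inequalities.

**(S)** If $K$ is closed, convex and symmetric with $0<\gamma(K)<1$, then $H^{-1}(\gamma(rK))/r$ is nondecreasing in $r>0$ (Latała and Oleszkiewicz, 1999).

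**(E)** For nonempty convex sets $A,A'$ and $0<\lambda<1$,
$$\Phi^{-1}\gamma(\lambda A+(1-\lambda)A')\ge\lambda\Phi^{-1}\gamma(A)+(1-\lambda)\Phi^{-1}\gamma(A')$$
(Ehrhard, 1983).

**(I)** If $A^h$ is the Euclidean $h$-neighbourhood of a Borel set $A$, then $\Phi^{-1}\gamma(A^h)\ge\Phi^{-1}\gamma(A)+h$ (Sudakov and Tsirelson, 1974; Borell, 1975).

It suffices to prove upper bounds on $\Pr(V>c)$ and $\Pr(\tilde V>c)$ in finite dimension. Indeed, $W$ is the almost sure limit of finite-dimensional centred Gaussian vectors (Bogachev, 1998, Section 3.5). Both events are open conditions on $(X_0,\dots,X_k)$, so Fatou's lemma applies.

We therefore take $\|W\|=f(\xi)$, where $\xi\sim\gamma$ and $f$ is a norm on $\mathbb R^d$. The case $d=1$ is rank one, so let $d\ge2$. After scaling and rotating, the maximum of $f$ on the Euclidean unit sphere is $1$ and is attained at the first coordinate vector. A supporting functional of $f$ at that vector has Euclidean norm at most $1$, so it is the first coordinate. Thus

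$$|v_1|\le f(v)\le|v|. \tag{3}$$

For $r>0$ define

$$x(r)=H^{-1}\big(\Pr\{f(\xi)\le r\}\big),\qquad \rho(r)=\frac{x(r)}r,\qquad \beta(r)=\frac{r\,x'(r)}{x(r)} .$$

Polar coordinates show that $x$ is a smooth increasing bijection of $(0,\infty)$. The variables $x(X_i)$ are iid copies of $|Z|$. By (S) the function $\rho$ is nondecreasing, and by (3) it is at most $1$.

### 2.3 Domination at all levels

**Theorem 2.** *For every $k$, the variable $\tilde V$ is stochastically largest when $W$ has rank one. Moreover, $\Pr(V>c)\le\Pr(|t_k|>c)$ whenever $c\ge\sqrt k$.*

*Proof.* If $X_i\le X_0$, then $x(X_i)/x(X_0)\le X_i/X_0$ because $\rho$ is nondecreasing. If $X_i>X_0$, both ratios exceed $1$. Replacing every $X_i$ by $x(X_i)$ can therefore only increase $\tilde V$, and it produces the rank one law.

If $\tilde V>\sqrt k$, then $X_i<X_0$ for all $i\ge1$, so $V=\tilde V$. Since $V\le\tilde V$ always, the events $\{V>c\}$ and $\{\tilde V>c\}$ coincide for $c\ge\sqrt k$. □

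In particular, when $\|W\|=L_G$, every two-point law is a dominating $G^*$ for $\tilde V$. The second assertion covers Student's critical value at the five percent level for $k\le5$.

### 2.4 An example

For the unclipped ratio, some restriction on the level is necessary. Put

$$c_k=\sqrt{\pi/k}\;\Gamma\big((k+1)/2\big)\big/\Gamma(k/2).$$

**Theorem 3.** *If $0<c<c_k$, there is a finitely supported $G$ on $\mathbb N$ for which $\|W\|=L_G$ gives $\Pr(V>c)>\Pr(|t_k|>c)$.*

*Proof.* First take $X_i=|Z_i|+\eta$, with $Z_i$ iid standard normal and $\eta\ge0$. Let $S_\eta$ be the denominator of $V$, so that
$$\Pr(V>c)=\mathrm E\big[1-H\big((cS_\eta-\eta)_+\big)\big].$$
The integrand is uniformly Lipschitz in $\eta$. With $A=k^{-1}\sum_{i\ge1}|Z_i|$, the right derivative at $\eta=0$ is
$$\mathrm E\big[2\phi(cS_0)(1-cA/S_0)\big].$$
The ratio $A/S_0$ is independent of $S_0$ and has mean $\mathrm EA/\mathrm ES_0=1/c_k$. The derivative is therefore positive, and the required inequality holds for some $\eta>0$.

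By the portmanteau theorem, it remains to show that $|Z|+\eta$ is a weak limit of multiples of variables $L_G$. Let $u_j/(1-u_j)=a^j$ for $0\le j\le N$, where $a>1$. Let $G$ take the value $u_j$ on $n_j$ consecutive integers, in increasing order of $j$, and the value $1$ afterwards. Then $L_G=\sum_jn_j|B(u_j)|$.

The correlation of $B(u_i)$ and $B(u_j)$ is $a^{-|i-j|/2}$, and the $n_j$ are arbitrary positive integers. Letting $a\to\infty$, we obtain as a limit any positive combination of $N+1$ independent copies of $|Z|$. Give the first copy weight $1$ and each of the others weight $\eta\sqrt{\pi/2}/N$, and let $N\to\infty$. □

As $k\to\infty$ we have $c_k\to\sqrt{\pi/2}$, and $2\bar\Phi(\sqrt{\pi/2})<0.211$. At any level above $0.211$, Student's critical value is thus too small for all large $k$.

## 3 Student's Critical Values

We now state the main result.

**Theorem 4.** *Let $W$ be a nonzero centred Gaussian vector in a separable Banach space, and let $k\ge1$. If $\Pr(|t_k|>c)\le0.01$, then*
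$$\Pr(V>c)\le\Pr(|t_k|>c),$$
*with equality when $W$ has rank one.*

The argument for Theorem 2 breaks down when $k>c^2$, because the event $\{V>c\}$ then allows some $X_i$ to exceed $X_0$. We have to show that the increase of $\rho$ to the right of a point is paid for by its decrease to the left. Subsection 3.1 turns this into a one-dimensional inequality. Subsections 3.2 and 3.3 bound the increase and the decrease, and Subsection 3.4 compares them. All numerical values in the proof can be checked from a table of the normal distribution.

### 3.1 A volume inequality

Let $\chi$ be the square root of a $\chi^2_3$ variable, so that its density is $2z^2\phi(z)$ on $z>0$. In the positive orthant of $\mathbb R^k$, put

$$\mathcal B_R=\{z:\textstyle\sum z_i^2<R^2\},\qquad \mathcal D_R=\{z:\textstyle\sum x^{-1}(z_i)^2<R^2\}.$$

The first part of the next proof is a negative dependence argument in the spirit of Ball and Perissinaki (1998). Here the factors are not monotone, and the monotonicity of $\rho$ is used instead.

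**Lemma 1.** *For $k\ge3$,*
$$\operatorname{vol}\mathcal D_R\le\big\{\mathrm E\rho\big(R\chi/\sqrt{k-1}\big)\big\}^k\operatorname{vol}\mathcal B_R .$$

*Proof.* Let $Y$ be uniform on $\mathcal B_R$. A change of variables gives $\operatorname{vol}\mathcal D_R/\operatorname{vol}\mathcal B_R=\mathrm E\prod_ix'(Y_i)$. Each $Y_j$ has the decreasing density $w(u)\propto(R^2-u^2)^{(k-1)/2}$ on $[0,R]$.

Fix $a\in(0,R)$ and put $\psi(u)=x(u)-\rho(a)u$. This function vanishes at $0$ and at $a$. It is nonpositive between them and nonnegative beyond $a$. Integration by parts gives $\int_0^a\psi'w\le0\le\int_a^R\psi'w$, that is,
$$\mathrm E[x'(Y_j)\mid Y_j\le a]\le\rho(a)\le\mathrm E[x'(Y_j)\mid Y_j>a].$$
Consequently
$$\mathrm E[x'(Y_j)g(Y_j)]\le\mathrm Ex'(Y_j)\;\mathrm Eg(Y_j) \tag{4}$$
when $g$ is the indicator of $[0,a]$. By mixing, (4) holds for every nonnegative nonincreasing $g$.

Take $g(u)=\mathrm E[\prod_{i<j}x'(Y_i)\mid Y_j=u]$, and put $s=(R^2-u^2)^{1/2}$. Changing variables and rescaling by $s$ shows that $g(u)$ is a constant times the volume of
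$$\Big\{(z_i)_{i\ne j}\in(0,\infty)^{k-1}:\ \sum_{i<j}\{x^{-1}(sz_i)/s\}^2+\sum_{i>j}z_i^2<1\Big\}.$$
This set grows with $s$, because $x^{-1}(z)/z$ is nonincreasing. So $g$ is nonincreasing. Applying (4) for $j=k,\dots,2$ yields
$$\mathrm E\prod_ix'(Y_i)\le\{\mathrm Ex'(Y_1)\}^k .$$

Another integration by parts gives
$$\mathrm Ex'(Y_1)=\int_0^R\rho(u)\{-uw'(u)\}\,du=\mathrm E\rho(R\sqrt\Theta),$$
where $\Theta\sim\mathrm{Beta}(3/2,n)$ and $n=(k-1)/2$. The density of $(k-1)\Theta$ divided by that of $\chi^2$ is
$$\frac{\Gamma(n+3/2)}{\Gamma(n)\,n^{3/2}}\Big(1-\frac y{k-1}\Big)^{(k-3)/2}e^{y/2}$$
for $0<y<k-1$, and zero beyond. This ratio is log-concave. Its value at $0$ is at least $1$, by Jensen's inequality for a gamma variable. The set where it is at least $1$ is therefore an interval starting at $0$, so $(k-1)\Theta$ is stochastically smaller than $\chi^2$. The lemma follows because $\rho$ is nondecreasing. □

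### 3.2 Bounds on the growth of $x$

Let $I=\phi\circ\Phi^{-1}$, and let $M=\bar\Phi/\phi$ be Mills' ratio. We use the standard bounds
$$\frac v{1+v^2}<M(v)<\frac4{3v+\sqrt{v^2+8}}. \tag{5}$$
The first holds for all real $v$. The second holds for $v\ge0$ (Sampford, 1953).

**Lemma 2.** *For all $r,u>0$,*
$$x'(r)\ge\min\{x(r)/3,\ 0.917\}\qquad\text{and}\qquad x(ur)\le x(r)\,e^{\beta(r)(u-1)} .$$

*Proof.* Put $\kappa(z)=I(H(z))/\{2\phi(z)\}$. With $q=\bar\Phi(z)$, this equals $I(2q)/\{2I(q)\}$, which is at most $1$ because $I$ is concave. At $q=\bar\Phi(v)$ we have $qI'(q)/I(q)=vM(v)$. The derivative of $vM(v)$ is $(1+v^2)M(v)-v>0$. Thus $qI'(q)/I(q)$ decreases in $q$, and $\kappa$ is increasing.

By (3), the norm $f$ is 1-Lipschitz. So (I) shows that $\Phi^{-1}(H(x(r)))$ has derivative at least $1$, which means that $x'(r)\ge\kappa(x(r))$.

For $z\le0.5$, the bounds $I(p)\ge2\phi(0)p$ on $[0,1/2]$ and $H(z)\ge2z\phi(z)$ give $\kappa(z)\ge2\phi(0)z\ge z/3$. For larger $z$, use monotonicity together with
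$$\kappa(0.5)>0.54>1.6/3,\qquad\kappa(1.6)>0.84>2.5/3,\qquad\kappa(2.5)>0.917 .$$
This proves the first inequality.

The second inequality says that $\log x$ lies below its tangents, so it is enough to show that $\log x$ is concave. By (E), $\Phi^{-1}(H(x(r)))$ is concave in $r$. It remains to check that the increasing function $z(v)=H^{-1}(\Phi(v))$ is log-concave.

With $p=\Phi(v)=H(z)$ and $K(p)=2z\phi(z)$, we have $(\log z)'=I(p)/K(p)$. As functions of $p$,
$$I'=-v,\qquad I''=-1/I,\qquad K'=1-z^2,\qquad K''=-z/\phi(z).$$
The function $I'K-IK'$ tends to $0$ at both ends of $(0,1)$. Its derivative is $z\{2\kappa(z)-1/\kappa(z)\}$, which is first negative and then positive. Hence $I'K-IK'\le0$, and $I/K$ is nonincreasing. □

### 3.3 Stability of the S-inequality

Put $\Delta(r)=r-x(r)$ and $\zeta(r)=1-\rho(r)=\Delta(r)/r$. Both vanish in rank one. Inequality (S) says that $\zeta$ is nonincreasing. Part (c) below shows that, once it is small, $\zeta$ decays at least like $1/r$, up to a constant. The proof uses the central section of the norm, through
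$$q(s)=\Pr\{f(0,\xi_2,\dots,\xi_d)>s\}=2\bar\Phi(y(s)).$$
This equation defines $y(s)$. By (S) in dimension $d-1$, the ratio $y(s)/s$ is nondecreasing.

**Lemma 3.** *Let $0<s<r$.*

*(a) $q(s)\le1-H(x(s))/H(s)\le\zeta(s)$.*

*(b) $H(s-\Delta(r))\ge H(x(s))-H(r-s)\,q(s)$, and $x'(s)\ge1-e^{x(s)^2/2}q(s)$.*

*(c) If $\zeta(s)\le1/5$, then $\Delta(r)\le\frac83\Delta(s)$.*

*Proof.* (a) The Gaussian measure of the section of $\{f\le s\}$ at $v_1=z$ is even in $z$. By (E) it is largest at $z=0$, and by (3) it vanishes for $|z|>s$. Hence $H(x(s))\le H(s)\{1-q(s)\}$. The second inequality holds because $H$ is concave on $[0,\infty)$.

(b) Let $A=\{v:v_1\ge0,\ f(v)>r\}$ and $h=r-s$. By symmetry, $\gamma(A)=\bar\Phi(x(r))$. Suppose that $v$ is within distance $h$ of a point of $A$. If $v_1\ge0$, then $f(v)>s$. If $v_1<0$, then $v_1\ge-h$ and $(0,v_2,\dots,v_d)$ is at least as close to that point, so $f(0,v_2,\dots,v_d)>s$. Thus (I) gives
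$$\bar\Phi(x(r)-h)\le\bar\Phi(x(s))+\tfrac12H(h)q(s).$$
Since $x(r)-h=s-\Delta(r)$, this is the first inequality. Its two sides agree at $r=s$, and differentiating there gives the second.

(c) Suppose first that $s\ge0.85$, so that $H(s)\ge0.6$. By (a) and (b),
$$H(s-\Delta(r))\ge H(s)-\Big\{1+\frac1{H(s)}\Big\}\{H(s)-H(s-\Delta(s))\}\ge H\big(s-\tfrac83\Delta(s)\big).$$
The last step uses $1+1/H(s)\le8/3$, the concavity of $H$ on $[0,\infty)$, and $\frac83\Delta(s)\le s$. The claim follows.

Now let $s<0.85$, and write $y=y(s)$. By (a), $q(s)\le1/5$, so $y\ge1.28$. For $u\ge s$ we have $y(u)\ge yu/s$. Since $M$ is decreasing,
$$q(u)\le q(s)\exp\{-y^2(u^2-s^2)/(2s^2)\}.$$
Using (b), $x(u)\le u$ and $u^2-s^2\ge2s(u-s)$, we obtain
$$\Delta'(u)\le e^{u^2/2}q(u)\le q(s)\,e^{s^2/2}\exp\{-(y^2-s^2)(u-s)/s\}.$$
Integrate, and note that $sq(s)\le\Delta(s)$ by (a). This gives
$$\Delta(r)-\Delta(s)\le\frac{e^{s^2/2}}{y^2-s^2}\,\Delta(s)\le\frac{1.44}{0.91}\,\Delta(s)\le\frac53\Delta(s).\qquad\square$$

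When $\zeta$ is not small, a cruder statement is enough.

**Lemma 4.** *If $\rho(r)\le0.83$ and $\beta(r)<1.1$, then $\rho(r/4)<0.95\,\rho(r)$.*

*Proof.* Write $\rho=\rho(r)$. We have $x'(r)=\beta(r)\rho<1.1\rho\le0.913$, so Lemma 2 gives $x(r)<3.3\rho$.

Suppose that $\rho(r/4)\ge0.95\rho$. By Lemma 3(a), $H(y(r/4))\ge0.95\rho$. Since $H(z)\le0.798z$ for $z\ge0$,
$$y(r)\ge4y(r/4)\ge4.76\rho=:y_0 .$$
In particular $x(r)^2/2\le y_0^2/4$. By (5),
$$2\bar\Phi(y_0)=\exp\Big\{-\int_0^{y_0}\frac{dv}{M(v)}\Big\}\le\exp(-0.7y_0-3y_0^2/8).$$
Lemma 3(b) now gives $x'(r)\ge1-e^{-0.7y_0}\ge1-e^{-3.3\rho}$. The last expression is concave in $\rho$, and it is at least $1.1\rho$ at both $\rho=0$ and $\rho=0.83$. Hence $x'(r)\ge1.1\rho$, a contradiction. □

### 3.4 Proof of Theorem 4

Put $c_0=2.575$, so that $2\bar\Phi(c_0)>0.01$. We first compare $c$ with $c_0$, using a bound due to Wallace (1959). The variable $k\log(1+t_k^2/k)$ has density proportional to $e^{-y/2}(1-e^{-y/k})^{-1/2}$. The ratio of this to the $\chi_1^2$ density is increasing, so the variable is stochastically larger than $Z^2$. Hence $k\log(1+c^2/k)\ge c_0^2$, and

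$$c^2\ge k(e^{c_0^2/k}-1)\ge c_0^2(1+3/k). \tag{6}$$

By Theorem 2 we may assume that $k>c^2$. Then $k\ge7$, and (6) gives $c^2\ge c_0^2k/(k-1)$.

Fix $r>0$. Write $\rho,\zeta,\beta$ for the values of these functions at $r$, and put $R=r\sqrt k/c$. We claim that

$$\operatorname{vol}\mathcal D_R\le\operatorname{vol}\mathcal B_{\rho R}. \tag{7}$$

The theorem follows from this claim. The density of $(x(X_1),\dots,x(X_k))$ on the orthant is a decreasing function of the Euclidean norm. So $\mathcal B_{\rho R}$ has the largest probability among sets of at most its volume, and
$$\Pr\Big(\sum_{i=1}^kX_i^2<\frac{kr^2}{c^2}\Big)\le\Pr\Big(\sum_{i=1}^kZ_i^2<\frac{k\,x(r)^2}{c^2}\Big).$$
Integrating over $r=X_0$ gives $\Pr(V>c)\le\Pr(|t_k|>c)$.

We prove (7) in three cases.

*Case 1: $\beta\ge7$.* For every $u>0$,
$$x(ur)/x(r)\le e^{1-\beta}(e^{\beta u}-1).$$
For $u\ge1/\beta$ this follows from Lemma 2. For $u<1/\beta$, apply Lemma 2 at $1/\beta$ and use the monotonicity of $\rho(\cdot)$, which bounds the left side by $\beta ue^{1-\beta}$.

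Let $h$ be the inverse of $u\mapsto x(ur)/x(r)$, and let $\lambda=\beta+c$. Then
$$\int_0^\infty e^{-\lambda h(z)}dz=\int_0^\infty\lambda e^{-\lambda u}\frac{x(ur)}{x(r)}\,du\le\frac{\beta e^{1-\beta}}c .$$
By the Cauchy–Schwarz inequality, $\sum h(z_i)<k/c$ on the set $\mathcal D_R/x(r)$. The volume of this set is therefore at most
$$\big(e^{\lambda/c}\beta e^{1-\beta}/c\big)^k\le\big(\beta e^{2-0.61\beta}/c\big)^k\le c^{-k}.$$
The set $\mathcal B_{\rho R}/x(r)$ contains the cube $(0,1/c)^k$, so (7) holds.

For the other two cases put $U=\chi/c_0$. Since $R/\sqrt{k-1}\le r/c_0$, Lemma 1 reduces (7) to $\mathrm E\rho(rU)\le\rho$. Equivalently, we need $D_+\le D_-$, where
$$D_+=\mathrm E\Big[\frac{\rho(rU)}\rho-1;\ U>1\Big],\qquad D_-=\mathrm E\Big[1-\frac{\rho(rU)}\rho;\ U\le1\Big].$$
Both integrands are nonnegative. From $\Pr(\chi\le z)=H(z)-2z\phi(z)$ we get
$$\Pr(U>1)<0.0847,\qquad\Pr(U<0.9)>0.85,\qquad\Pr(U<1/4)>0.062 .$$
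By Lemma 2 and a direct integration,
$$D_+\le\Lambda(\beta):=\mathrm E\Big[\frac{e^{\beta(U-1)}}U-1;\ U>1\Big]=2\beta\phi(c_0)M\Big(c_0-\frac\beta{c_0}\Big)-2\bar\Phi(c_0).$$
The function $\Lambda$ is increasing and convex, with $\Lambda(1.1)<0.0028$ and $\Lambda(7)<0.28$.

*Case 2: $1.1\le\beta<7$.* On $\{U<0.9\}$, Lemma 2 gives $\rho(rU)\le\rho(0.9r)\le\rho e^{-\beta/10}/0.9$. Hence
$$D_-\ge0.85\,(1-e^{-\beta/10}/0.9).$$
This bound is concave in $\beta$. It exceeds $0.0039$ at $\beta=1.1$ and $0.38$ at $\beta=7$, so it exceeds $\Lambda(\beta)$ on the whole interval.

*Case 3: $\beta<1.1$.* Since $\rho(\cdot)\le1$, we now have

$$D_+\le\min\{0.0847\,\zeta/\rho,\ 0.0028\}. \tag{8}$$

If $\zeta\ge0.17$, Lemma 4 gives $D_-\ge0.05\times0.062>0.0028$, as required.

Suppose that $\zeta<0.17$. By Lemma 3(c), $\zeta(ru)\ge\min\{1/5,\ 3\zeta/(8u)\}$ for $u<1$. Put $a=3c_0/8$, and define
$$g(b)=\mathrm E(b/\chi-1)_+=2\int_0^b\{\phi(0)-\phi(z)\}\,dz\le\phi(0)b^3/3 .$$
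Then $g(a)>0.104$, and
$$\rho D_-\ge\mathrm E\big[\min(1/5,\ a\zeta/\chi)-\zeta;\ \chi<a\big]=\zeta g(a)-\tfrac15g(5a\zeta)\ge0.104\,\zeta-3\zeta^3 .$$
For $\zeta\le0.08$ the right side is at least $0.0848\,\zeta$. On $[0.08,0.17]$ it is concave and exceeds $0.0029$ at both ends. In either range, (8) and $\rho\le1$ give $D_+\le D_-$. This proves (7) and the theorem. □

## 4 An Application to Burn-in

### 4.1 Choosing the number of regenerations

The following rule has the two-stage form introduced by Stein (1945). Fix $k\ge1$, a level $\alpha$ and an accuracy $\delta$. Let $c$ satisfy $\Pr(|t_k|>c)=\alpha$.

**Algorithm I:**

1. Simulate $k+1$ independent batches of $\ell$ copies of $\tau$. Compute the estimate (1) from each batch, obtaining $\hat p^{(1)},\dots,\hat p^{(k+1)}$.
2. For $i=1,\dots,k$, compute
$$\hat X_i=\sqrt{\frac{\ell}{i(i+1)}}\ \big\|\hat p^{(1)}+\dots+\hat p^{(i)}-i\,\hat p^{(i+1)}\big\|_1 .$$
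3. Set $\hat r=c\,(k^{-1}\sum_i\hat X_i^2)^{1/2}$ and $m=1+\lfloor\hat r^2/\delta^2\rfloor$.
4. Compute $\hat p$ from $m$ new copies of $\tau$.

There is also a *clipped version*, defined for any $0<\alpha<k/(k+1)$. Let $\tilde c>1$ be the upper $\alpha$ point of $\tilde V$ in rank one, which depends only on $k$ and $\alpha$. In Step 3, take $\hat r$ to be the largest $r\ge0$ for which $k^{-1}\sum_i\min(\hat X_i,r)^2\ge r^2/\tilde c^2$.

**Theorem 5.** *Suppose that $\tau$ is not constant and $J(F)<\infty$. Use Algorithm I with $\alpha\le0.01$ or $c\ge\sqrt k$, or use its clipped version with $\alpha<k/(k+1)$. Then*
$$\lim_{\ell\to\infty,\ \delta\to0}\Pr\Big(\sum_t|\hat p_t-p_t|>\delta\Big)\le\alpha .$$
*Equality holds if $\tau$ takes exactly two values.*

*Proof.* When $J(F)<\infty$, the process $\sqrt m(F_m-F)$ converges weakly to $B\circ F$ in $L_1$ (del Barrio, Giné and Matrán, 1999). The map $a\mapsto a/\sum_ta_t$ is Fréchet differentiable on $\ell^1$ wherever the sum is nonzero. So, for nonrandom $m\to\infty$, the vector $\sqrt m(\hat p-p)$ converges weakly in $\ell^1$ to the centred Gaussian vector with coordinates

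$$W_t=\frac1\mu\Big\{B(F(t-1))-p_t\sum_{s\ge1}B(F(s))\Big\}. \tag{9}$$

This vector is nonzero, because $\operatorname{Var}W_1=\operatorname{Var}(\tau)/\mu^4$. It has rank one for a two-point law. The law of $\|W\|_1$ is continuous, so the distribution function $K_m$ of $\sqrt m\|\hat p-p\|_1$ converges uniformly.

The contrasts in Step 2 are orthonormal, and their coefficients sum to zero. Hence $(\hat X_1,\dots,\hat X_k)$ converges weakly to iid copies $(X_1,\dots,X_k)$ of $\|W\|_1$. In either version, $\hat r$ is continuous and positive at positive arguments. It therefore converges weakly to the corresponding function $r_\infty>0$ of $X_1,\dots,X_k$.

It follows that $m\to\infty$ in probability and that $\delta\sqrt m$ converges weakly to $r_\infty$. Given the pilot sample, the error probability is $1-K_m(\delta\sqrt m)$. Its expectation tends to $\Pr(X_0>r_\infty)$, which is $\Pr(V>c)$ or $\Pr(\tilde V>\tilde c)$ according to the version. Theorems 2 and 4 complete the proof. □

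The equality case arises for an actual chain. Take the two-state example of Hobert and Robert (2000, Subsection 2.3), and regenerate at every visit to state $0$. Then $\tau\in\{1,2\}$, so neither $c$ nor $\tilde c$ can be lowered.

### 4.2 The random effects example

Algorithm I works with the error $\|\hat p-p\|_1$ itself, so the Wasserstein bound used by Hobert and Robert is not needed. By (9), $\|W\|_1\le2L_F/\mu$, and hence $\mathrm E\|W\|_1^2\le4J(F)^2/\mu^2$.

For their Gibbs sampler, their Table 3 gives the estimates $\mu\approx3.93$ and $J(F)\approx5.3$. Take $k=10$ and $\alpha=\delta=0.01$, so that $c=3.169$. With these estimates, the limiting distribution of $m$ has mean at most about $7.3\times10^5$. Their rule asks for $2.08\times10^6$ regenerations at the weaker level $\alpha=0.05$.

## 5 What Remains Open

Theorem 5 removes two of the three approximations listed by Hobert and Robert: the substitution of an estimate for $F$ in the limit law, and the simulation of a problem-specific quantile. The third, the central limit approximation, remains and is now applied to each batch as well. We make no finite-sample claim for Algorithm I.

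Let $\alpha^*$ be the largest number such that Student's critical values are conservative for $V$ at all levels up to $\alpha^*$, for every $k$ and every norm. Theorems 3 and 4 give

$$0.01\le\alpha^*\le2\bar\Phi\big(\sqrt{\pi/2}\big)<0.211 .$$

We have not determined $\alpha^*$. In particular, at the five percent level we have proved the unclipped rule valid only for $k\le5$. For larger $k$ at that level, our guarantee is for the clipped rule.

## References

Bakirov, N. K. and Székely, G. J. (2006). Student's t-test for Gaussian scale mixtures, *Journal of Mathematical Sciences* **139**: 6497–6505.

Ball, K. and Perissinaki, I. (1998). The subindependence of coordinate slabs in $\ell_p^n$ balls, *Israel Journal of Mathematics* **107**: 289–299.

Bogachev, V. I. (1998). *Gaussian Measures*, American Mathematical Society, Providence.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space, *Inventiones Mathematicae* **30**: 207–216.

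Cohen, S. N., Tegnér, M. N. A. and Wiesel, J. (2019). Bounding quantiles of Wasserstein distance between true and empirical measure, arXiv:1907.02006.

del Barrio, E., Giné, E. and Matrán, C. (1999). Central limit theorems for the Wasserstein distance between the empirical and the true distributions, *Annals of Probability* **27**: 1009–1071.

Ehrhard, A. (1983). Symétrisation dans l'espace de Gauss, *Mathematica Scandinavica* **53**: 281–301.

Flegal, J. M. and Herbei, R. (2012). Exact sampling for intractable probability distributions via a Bernoulli factory, *Electronic Journal of Statistics* **6**: 10–37.

Geisser, S. and Greenhouse, S. W. (1958). An extension of Box's results on the use of the F distribution in multivariate analysis, *Annals of Mathematical Statistics* **29**: 885–891.

Hobert, J. P. and Robert, C. P. (2000). Moralizing perfect sampling, *Technical report*, University of Florida and CREST.

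Huber, P. J. (1964). Robust estimation of a location parameter, *Annals of Mathematical Statistics* **35**: 73–101.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference, *Journal of Business and Economic Statistics* **28**: 453–468.

Latała, R. and Oleszkiewicz, K. (1999). Gaussian measures of dilatations of convex symmetric sets, *Annals of Probability* **27**: 1922–1938.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions, *Annals of Mathematical Statistics* **24**: 130–132.

Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance, *Annals of Mathematical Statistics* **16**: 243–258.

Sudakov, V. N. and Tsirelson, B. S. (1974). Extremal properties of half-spaces for spherically invariant measures, *Zapiski Nauchnykh Seminarov LOMI* **41**: 14–24.

Székely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian quadratic forms, *Probability Theory and Related Fields* **126**: 184–202.

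Wallace, D. L. (1959). Bounds on normal approximations to Student's and the chi-square distributions, *Annals of Mathematical Statistics* **30**: 1121–1130.
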